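\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage[comma]{natbib}
\usepackage{enumitem}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}[1]{\mathbb{I}\left[{#1}\right]}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\Simplex}[1]{\mathsf{S}\left( #1 \right)}

\title[Degeneracy of simplicial depth]{Degeneracy of simplicial depth:\\ A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample simplicial depth (SD) of a point $x \in \R^d$ is a U-statistic, and its rate of convergence is decided by whether that U-statistic is degenerate. For a distribution $P$ with a density, a theorem of Nagy, Wendler and Jentsch asserts that symmetry of $P$ around $x$ implies degeneracy of order $1$, and that in the plane the only other degenerate case is that of zero depth.

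We show that the second assertion is false as stated, and give a short, self-contained proof of the corrected theorem under the same hypothesis. In the plane, the sample SD is degenerate exactly when $P$ is angularly symmetric around $x$, or an odd number $k$ of lines through $x$ cut $P$ into sectors whose masses are alternately $1/k$ and $0$. Zero depth is the case $k=1$. When $x$ is interior to the support of $P$, the original statement stands, and its difficult implication follows in a few lines from the probability that a line separates two observations.

\smallskip
\noindent\textbf{Key words:} simplicial depth; U-statistics; degeneracy; angular symmetry
\end{abstract}

\maketitle

\section{Introduction: Simplicial depth and its two rates}

Depth functions bring ranks and medians to multivariate data by scoring how central a point is with respect to a distribution \citep{Tukey1975, Zuo_Serfling2000}. One of the oldest is the \emph{simplicial depth} (SD) of \citet{Liu1990}. Let $X_1, X_2, \dots$ be independent random vectors with distribution $P$ on $\R^d$, and let $\Simplex{\cdot}$ denote the convex hull. The depth of $x \in \R^d$ is
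    \[
    SD(x; P) = \PP\left( x \in \Simplex{X_1,\dots, X_{d+1}} \right),
    \]
and it is estimated from $\mathcal X_n = \{X_1, \dots, X_n\}$ by the U-statistic
    \begin{equation} \label{eq: SDn}
    SD_n(x; \mathcal X_n) = \binom{n}{d+1}^{-1} \sum_{1 \leq i_1 < \dots < i_{d+1} \leq n} \I{x \in \Simplex{X_{i_1}, \dots, X_{i_{d+1}}}}.
    \end{equation}
Its asymptotics are governed by the functions
    \[
    h_1(y) = \PP\left( x \in \Simplex{y, X_1, \dots, X_d} \right), \qquad
    h_2(y,z) = \PP\left( x \in \Simplex{y, z, X_1, \dots, X_{d-1}} \right)
    \]
through the variances $\zeta_1 = \Var h_1(X_1)$ and $\zeta_2 = \Var h_2(X_1,X_2)$ \citep[Section~5.5]{Serfling1980}:
    \begin{itemize}
    \item If $\zeta_1 > 0$, the estimation error multiplied by $\sqrt n$ has a normal limit.
    \item If $\zeta_1 = 0$, the U-statistic is called \emph{degenerate}. It is \emph{degenerate of order $1$} if also $\zeta_2 > 0$. The error multiplied by $n$ then converges in distribution to a weighted sum of centered $\chi^2_1$ variables.
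    \end{itemize}

Degeneracy at a center of symmetry goes back to \citet[Remark~B]{Liu1990}, and the resulting limit law in the plane was found by \citet{Oja_Nyblom1989} and \citet{Killeen_Hettmansperger2021}. The converse was taken up by \citet[Theorem~1]{Nagy_etal2026}. For $P$ with a Lebesgue density, their theorem makes two claims:
    \begin{enumerate}[label=(C\arabic*)]
    \item \label{C1} Angular or halfspace symmetry of $P$ around $x$ makes~\eqref{eq: SDn} degenerate of order $1$.
    \item \label{C2} For $d=2$, degeneracy of~\eqref{eq: SDn} is equivalent to the condition that $SD(x;P) = 0$ or $P$ has such a symmetry around $x$.
    \end{enumerate}
Their argument for~\ref{C2}, the only one we know of, writes $h_1$ as a sum of four integrals, differentiates it along a circle, and then analyzes the zeros of the angular density.

Claim~\ref{C2} cannot be proved as it stands, because its ``only if'' part is false: three small discs of equal mass placed around $x$ are a counterexample. We prove~\ref{C1} in full, and we replace~\ref{C2} by the complete list of degenerate cases in the plane, still assuming only that $P$ has a density. This yields~\ref{C2} for every pair $(P,x)$ for which it is true. The proof counts how often a moving point enters and leaves a random cone, and it relies on no earlier result about depth or symmetry.

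Counting entries and exits is an old device. \citet{Liu1990} used it for the monotonicity of SD along rays, and it underlies the sharp upper bound on SD of \citet{Wagner_Welzl2001}. In those papers the point $x$ moves, whereas we move a vertex of the simplex. The planar formula~\eqref{eq: dh} produced by the count is the integrated form of the derivative computed by \citet{Nagy_etal2026}. There is also a link to tournaments. If each pair of observations in the plane is oriented counterclockwise as seen from $x$, the triangles containing $x$ become directed $3$-cycles. \citet[Remark~2.3]{Chatterjee_Bhattacharya2026} show that in a general model of random tournaments, regularity of the degrees makes the number of $3$-cycles degenerate, and they point out that the converse can fail. Our theorem determines when it fails for tournaments that come from the plane.

Section~\ref{section: short} gives the few lines that settle the usual situation, in which the support of $P$ surrounds $x$. The counterexample is in Section~\ref{section: counterexample} and the corrected theorem in Section~\ref{section: theorem}. Its complete proof is in the Supplementary Material, which follows the references.

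\subsection*{Notations} Throughout, $P$ has a Lebesgue density, so that hyperplanes are $P$-null. The support of a measure $\mu$ is $\supp \mu$. If $\mu$ is a measure on $\R$, then $\mu(a,b)$ is the mass of the interval $(a,b)$. The indicator of an event is $\I{\cdot}$.

\section{Finding all degenerate cases of SD in the plane} \label{section: degeneracy}

A distribution $P$ is \emph{angularly symmetric} around $x$ if the direction $(X_1-x)/\norm{X_1-x}$ has the same law as its negative. It is \emph{halfspace symmetric} around $x$ if every closed halfspace with $x$ on its boundary has mass at least $1/2$, which under our assumption means exactly $1/2$. The first property clearly implies the second. The converse also holds \citep{Rousseeuw_Struyf2004}; we need it only for $d=2$, where it is immediate from~\eqref{eq: dg} below.

\subsection{A short proof when the support surrounds the point} \label{section: short}

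Let $d = 2$. For a unit vector $u$, let $p(u)$ be the mass to the left of the line through $x$ with direction $u$. Almost surely, exactly one of the two triangles $\Simplex{x \pm u, X_1, X_2}$ contains $x$ if this line separates $X_1$ from $X_2$, and neither does otherwise. Hence
    \begin{equation} \label{eq: antipodal}
    h_1(x+u) + h_1(x-u) = 2\,p(u)\,(1-p(u)).
    \end{equation}
If $h_1$ is constant on the unit circle around $x$, then $p(1-p)$ is constant. Since $p$ is continuous and $p(-u) = 1-p(u)$, it takes the value $1/2$ somewhere. So $p(1-p) \equiv 1/4$, that is, $p \equiv 1/2$, and $P$ is halfspace symmetric around $x$.

For $y \ne x$, the value $h_1(y)$ depends only on the direction of $y-x$, and it does so continuously by dominated convergence. Degeneracy therefore makes $h_1$ constant on the circle as soon as every open sector with apex $x$ has positive mass. This proves the ``only if'' part of~\ref{C2} for all such $P$, and in particular whenever $x$ is interior to $\supp P$.

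In general, however, $\zeta_1 = 0$ makes $h_1$ constant only on the directions that $P$ occupies. \citet[Section~S.1]{Nagy_etal2026} set the derivative of $h_1$ equal to zero around the entire circle. What their argument establishes is thus the implication just read off from~\eqref{eq: antipodal}. The next example shows that the distinction matters.

\subsection{Degeneracy without symmetry} \label{section: counterexample}

Let $d \geq 2$ and $x = 0$. Let the unit vectors $v_0, \dots, v_d$ be the vertices of a regular simplex centered at $0$, so that $\langle v_i, v_j \rangle = -1/d$ for $i \neq j$. Take $P$ uniform on the union of the balls $B_i$ with centers $v_i$ and a common small radius $\varepsilon < 1/d$.

Then $d+1$ points of this union contain $0$ in their convex hull if and only if there is one in each ball. Indeed, one point from each ball gives a small perturbation of the regular simplex, while points that miss $B_i$ all lie in the halfspace $\{y \colon \langle y, v_i \rangle < 0\}$. Consequently,
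    \[
    h_1(y) = \frac{d!}{(d+1)^d} = SD(0;P) > 0 \qquad \mbox{for all } y \in \supp P,
    \]
and $\zeta_1 = 0$. Yet the halfspace $\{y \colon \langle y, v_0 \rangle \geq 0\}$ has mass $1/(d+1) < 1/2$, so $P$ has neither symmetry around $0$. For $d = 2$ this refutes~\ref{C2}. For $d > 2$ it refutes the analogue of~\ref{C2}, which \citet{Nagy_etal2026} leave as an open problem.

In the plane, the faster rate can also be seen directly. If $N_i = n/3 + \sqrt n\, Z_i$ observations fall in $B_i$, then $\sum_i Z_i = 0$ and
    \[
    \binom n3 SD_n(0; \mathcal X_n) = N_0 N_1 N_2 = \frac{n^3}{27} - \frac{n^2}{6} \sum_{i} Z_i^2 + n^{3/2} Z_0 Z_1 Z_2.
    \]
As $3 \sum_i Z_i^2$ is Pearson's statistic, $n\,(SD_n(0; \mathcal X_n) - 2/9)$ converges in distribution to $(2 - \chi^2_2)/3$.

\subsection{The corrected characterization} \label{section: theorem}

Let $k \geq 1$ be odd. We call a planar distribution $P$ a \emph{$k$-fan} around $x$ if there are $k$ distinct lines through $x$ such that the $2k$ sectors between them, taken in cyclic order, have masses
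    \[
    1/k, \; 0, \; 1/k, \; 0, \; \dots, \; 1/k, \; 0.
    \]
A $1$-fan lives in a halfplane with $x$ on its boundary, and the three discs above form a $3$-fan.

\begin{theorem}[Degenerate cases of $SD_n$] \label{thm: main}
Suppose that $P$ has a Lebesgue density on $\R^d$, and fix $x \in \R^d$.
    \begin{enumerate}[label=(\roman*)]
    \item Angular or halfspace symmetry of $P$ around $x$ makes~\eqref{eq: SDn} degenerate of order $1$.
    \item For $d=2$, the statistic~\eqref{eq: SDn} is degenerate exactly when $P$ is angularly (equivalently, halfspace) symmetric around $x$, or $P$ is a $k$-fan around $x$ for some odd $k$. The depth $SD(x;P)$ equals $1/4$ in the first case and $(1-k^{-2})/4$ in the second. In particular, $SD(x;P) = 0$ exactly for $1$-fans.
    \item In every dimension, $SD(x;P) > 0$ implies $\zeta_2 > 0$.
    \end{enumerate}
\end{theorem}

The proofs of Theorem~\ref{thm: main} and of the following corollary are in Section~\ref{section: proofs}.

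\begin{corollary}[Range of validity of the original statement] \label{cor: original}
Let $d=2$. The equivalence in~\ref{C2} fails if and only if $P$ is a $k$-fan around $x$ with $k \geq 3$. In particular, it holds if $x$ is interior to $\supp P$, if $(\supp P) \setminus \{x\}$ is connected, or if $SD(x;P) < 2/9$.
\end{corollary}

The subsampling method of \citet{Nagy_etal2026} draws on their characterization to know that the rate of $SD_n$ is $\sqrt n$ or $n$. By part~(iii), this remains true at every point of positive depth, in every dimension. We do not know whether, for $d > 2$, degeneracy implies symmetry when the density of $P$ is positive everywhere.

\newpage

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
\textbf{SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of the results} \label{section: proofs}

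\subsection*{Proof of Theorem~\ref{thm: main}}

Translate so that $x = 0$, and let $C$ be the convex cone generated by $-X_1, \dots, -X_d$. These vectors are almost surely linearly independent, and then $0 \in \Simplex{y, X_1, \dots, X_d}$ if and only if $y \in C$. Thus $h_1(y) = \PP(y \in C)$. For a point traveling from $y$ to $z$ along one of the segments or circular arcs used below, this gives
    \begin{equation} \label{eq: count}
    h_1(z) - h_1(y) = \E\left[ \mbox{number of entries into $C$} - \mbox{number of exits from $C$} \right].
    \end{equation}

\subsubsection*{Part (iii)}
Fix $y \in \supp P$ with $y \neq 0$. Almost surely $y, X_1, \dots, X_{d-1}$ are linearly independent, so their convex hull has distance $\Delta > 0$ from the origin. If $y'$ and $y''$ are within $\varepsilon$ of $y$, then $h_2(y',y'') \leq \PP(\Delta \leq \varepsilon)$, which is less than $SD(0;P)$ for small $\varepsilon$. So $h_2(X_1,X_2)$ is below its mean with positive probability, and $\zeta_2 > 0$.

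\subsubsection*{Part (i)}
Under either symmetry, every hyperplane through $0$ halves $P$. We show that $h_1$ is constant on $\R^d \setminus \{0\}$. For $d = 1$ it equals $1/2$ there. For $d \geq 2$ it suffices to compare linearly independent $y$ and $z$, and we travel along the segment between them.

Almost surely, any $d$ of the vectors $y, z, X_1, \dots, X_d$ are linearly independent, so the segment meets the boundary of $C$ only by crossing the relative interior of a facet. Whether it crosses the facet that omits $-X_i$ is determined by the $X_j$ with $j \ne i$. Such a crossing is an entry if $-X_i$ is on the same side of that facet's hyperplane as $z$, and an exit otherwise. Given those $X_j$, both possibilities have probability $1/2$, so~\eqref{eq: count} vanishes.

Hence $h_1 = SD(0;P)$ on $\R^d \setminus \{0\}$, and $\zeta_1 = 0$. The constant is positive because $\int h_1(y) \dd y = \E \operatorname{vol}(C) = \infty$. Part~(iii) now gives $\zeta_2 > 0$.

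\subsubsection*{Part (ii): the count on the circle}
Let $\mu$ and $\nu$ be the laws of the polar angles of $X_1$ and $-X_1$, extended to $2\pi$-periodic measures on $\R$. They are absolutely continuous, and the shift by $\pi$ exchanges them. The continuous function $g(t) = \mu(t-\pi,t) - 1/2$ satisfies
    \begin{equation} \label{eq: dg}
    g(t+\pi) = -g(t), \qquad \mathrm{d} g = \mathrm{d}\mu - \mathrm{d}\nu.
    \end{equation}
Halfspace symmetry means $g \equiv 0$, and angular symmetry means $\mu = \nu$. By~\eqref{eq: dg}, these are equivalent.

Put $h(t) = h_1((\cos t, \sin t))$ and let $t$ increase from $a$ to $b$. The times at which $(\cos t, \sin t)$ crosses the ray through $-X_1$ have mean measure $\nu$. A crossing at time $t$ is an entry into $C$ if $-X_2$ has an angle in $(t,t+\pi)$, which has probability $1/2 + g(t)$. It is an exit with probability $1/2 - g(t)$. The ray through $-X_2$ contributes equally, so~\eqref{eq: count} reads
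    \begin{equation} \label{eq: dh}
    h(b) - h(a) = 4 \int_a^b g \dd \nu.
    \end{equation}
In particular, $h$ is continuous, and degeneracy means that $h$ is constant on $\supp \mu$.

\subsubsection*{Part (ii): necessity}
Assume degeneracy and $g \not\equiv 0$. We show that $P$ is a fan. By~\eqref{eq: dh} and the shift by $\pi$,
    \begin{equation} \label{eq: degenerate}
    \int_a^b g \dd \nu = 0 \quad \mbox{for } a, b \in \supp \mu, \qquad
    \int_a^b g \dd \mu = 0 \quad \mbox{for } a, b \in \supp \nu.
    \end{equation}
A \emph{$\mu$-run} of mass $m$ is a maximal open $\nu$-null interval whose $\mu$-measure is $m > 0$. It is bounded, and its endpoints lie in $\supp \nu$. Define \emph{$\nu$-runs} by exchanging the measures. We use two consequences of~\eqref{eq: degenerate}.
    \begin{enumerate}[label=(\alph*)]
    \item \label{fact a} \emph{Across a $\mu$-run of mass $m$, the function $g$ rises from $-m/2$ to $m/2$. Across a $\nu$-run of mass $m$, it falls from $m/2$ to $-m/2$.} Indeed, on a $\mu$-run $(a,b)$ we have $\mathrm{d} g = \mathrm{d}\mu$, so $g(b) - g(a) = m$ and $g(b)^2 - g(a)^2 = 2\int_a^b g \dd\mu = 0$. The other case is symmetric.
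    \item \label{fact b} \emph{If $g(t) \neq 0$ and $\mu(t,u) > 0$ for all $u > t$, then there is a $\mu$-run $(a,b)$ with $a \leq t < b$. The same holds for $\nu$.} Indeed, $t \in \supp \mu$, and we can choose $u > t$ in $\supp\mu$ so close to $t$ that $g$ has no zero in $[t,u]$. Then~\eqref{eq: degenerate} forces $\nu(t,u) = 0$.
    \end{enumerate}

To find a first run, choose $s$ with $g(s) < 0 < g(s+\pi)$, and let $t$ be the last point of $[s,s+\pi]$ with $g(t) = g(s)$. Then $g > g(t)$ on $(t,s+\pi]$, so by~\eqref{eq: dg} we can apply~\ref{fact b} at $t$. We obtain a $\mu$-run $(t_0,t_1)$, say of mass $m$.

This run is followed by a $\nu$-run of the same mass. Indeed, $g(t_1) = m/2$ by~\ref{fact a}, and $\nu(t_1,u) > 0$ for all $u > t_1$ by maximality. So~\ref{fact b} gives a $\nu$-run $(a,t_2)$ with $a \leq t_1 < t_2$. Being $\mu$-null, it cannot contain $(t_0,t_1)$. Hence the possibly empty interval $(a,t_1)$ lies in both runs and is null for both measures. Therefore $g(a) = g(t_1) = m/2$, and by~\ref{fact a} the new run has mass $m$, all of it in $(t_1,t_2)$. Repeating this step with the roles of $\mu$ and $\nu$ alternating, we get $t_0 < t_1 < t_2 < \cdots$ with
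    \begin{equation} \label{eq: alternate}
    \big( \mu(t_j,t_{j+1}), \, \nu(t_j,t_{j+1}) \big) =
        \begin{cases}
        (m,0) & \mbox{for $j$ even}, \\
        (0,m) & \mbox{for $j$ odd}.
        \end{cases}
    \end{equation}
As the measures are locally finite, $t_j \to \infty$.

By~\eqref{eq: dg} and~\eqref{eq: alternate}, for $t \geq t_0$ the function $g(t)$ zigzags between $-m/2$ and $m/2$, and it equals $m/2$ exactly when $(\mu+\nu)(t_0,t)$ is an odd multiple of $m$. But
    \[
    g(t_0+\pi) = -g(t_0) = m/2 \qquad \mbox{and} \qquad (\mu+\nu)(t_0,t_0+\pi) = 1.
    \]
Hence $m = 1/k$ with $k$ odd. Since $(\mu+\nu)(t_0,t_k) = 1$ as well, we may replace $t_k$ by $t_0 + \pi$ without affecting~\eqref{eq: alternate} for $j < k$. The measure $\nu$ records the masses of the opposite sectors, so the lines with angles $t_0, \dots, t_{k-1}$ exhibit $P$ as a $k$-fan.

\subsubsection*{Part (ii): sufficiency and the value of the depth}
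In the present notation, identity~\eqref{eq: antipodal} says that $h(t) + h(t+\pi) = 1/2 - 2g(t)^2$. If $g \equiv 0$, then $h$ is constant by~\eqref{eq: dh}, and the constant is $1/4$.

For a $k$-fan, list the angles of the bounding rays in increasing order as $t_j$, $j \in \mathbb Z$, with $\mu(t_0,t_1) = 1/k$. Since $t_{j+k} = t_j + \pi$ and $k$ is odd, \eqref{eq: alternate} holds with $m = 1/k$, and $|g(t_j)| = 1/(2k)$ for all $j$. By~\eqref{eq: dh}, $h$ is constant on $[t_j,t_{j+1}]$ for $j$ even, while for $j$ odd
    \[
    h(t_{j+1}) - h(t_j) = -4\int_{t_j}^{t_{j+1}} g \dd g = 2g(t_j)^2 - 2g(t_{j+1})^2 = 0.
    \]
So $h$ takes a single value on $\supp \mu$ and at all the $t_j$. The statistic is degenerate, and
    \[
    SD(0;P) = \frac{h(t_0) + h(t_0+\pi)}{2} = \frac{1-k^{-2}}{4}.
    \]
Finally, zero depth forces $h_1(X_1) = 0$ almost surely, so it is one of the degenerate cases, and it can only be the case $k=1$. \qed

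\subsection*{Proof of Corollary~\ref{cor: original}}

A $k$-fan with $k \geq 3$ has depth in $[2/9,1/4)$, so it has positive depth and is not symmetric around $x$. By Theorem~\ref{thm: main}, these fans are therefore precisely the exceptions to~\ref{C2}. The support of such a fan misses its open null sectors, so $x$ is not interior to it. Moreover, $(\supp P) \setminus \{x\}$ is covered by the $k$ closed sectors of positive mass and meets each of them. These sectors are pairwise disjoint once $x$ is removed, so $(\supp P) \setminus \{x\}$ is disconnected. \qed

\end{document}
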